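\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\qth}{q_{\rm th}}
\newcommand{\qrs}{q_{\rm rs}}
\newcommand{\bft}{\mathbf t}

\begin{document}

\title{A model glass whose couplings are hotter than its spins:\\
the steady state when the thermodynamic limit is taken first}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the steady state of the pure spherical $p$-spin model in which the spins touch a bath at temperature $T$ and the couplings, which relax on a time $\tau$, touch a bath at temperature $T_J$. The known theory, with $n=T/T_J$ replicas, sends $\tau$ to infinity before the number of spins $N$. We take the limits in the opposite order. For all $p\ge2$, all $n\le1$ and all $T$ other than the dynamical temperature $T_d$, we determine rigorously the energy and the correlation function at finite times. The replica symmetric glass is realized throughout its domain of linear stability. For $p>2$ and $n<1$, a marginal glass lies between this domain and $T_d$, and it replaces the predicted phase with broken replica symmetry. On times of order $\tau$, the modulus of the overlap decays as a single exponential with an explicit rate in the first glass, and it vanishes in the second. For $n>1$ we obtain the steady state only above the temperature at which a glassy replica symmetric solution first appears.
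\end{abstract}

\section{Introduction}

The couplings of a spin glass are usually taken to be frozen. If they move, however slowly, the system can settle in a steady state which is neither the quenched nor the annealed one. Horner \cite{horner} considered couplings which drift independently of the spins. Coolen, Penney and Sherrington \cite{cps} and Dotsenko, Franz and M\'ezard \cite{dfm} let the spins act back on the couplings, and gave the couplings a temperature $T_J$ of their own. If the spins reach their Gibbs distribution before the couplings move, the law of the couplings acquires the weight $Z^n$. Here $Z$ is the partition function of the spins and $n=T/T_J$.

Allahverdyan, Nieuwenhuizen and Saakian \cite{ans} built a two-temperature thermodynamics on this adiabatic distribution, and solved the spherical $p$-spin model by the replica method. For $p>2$ and $n<1$ they found three phases on cooling: a paramagnet, a glass with one step of replica symmetry breaking (1RSB), and a replica symmetric (RS) glass. They also studied the dynamical mean-field equations, assuming time-translation invariance and ergodicity. For $n<1$ this analysis stops at the dynamical temperature $T_d$, and the regime below $T_d$ was left open.

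The adiabatic assumption is severe. In a glassy phase with $p>2$ it asks for a relaxation time $\tau$ of the couplings which is exponentially large in $N$. Convergence to the adiabatic distribution has been proved in fixed dimension, under logarithmic Sobolev inequalities \cite{amm}; see \cite{ckm} for the Sherrington--Kirkpatrick model. For the other order of limits there are physical arguments, according to which the effect of a slow bath depends on how its temperature compares with the effective temperature of the glass \cite{monasson,ck99,cckm}. The closest rigorous results known to us concern frozen couplings. They include the derivation of the dynamical equations of \cite{chs,ck93} from a random start \cite{bdg} and from a Gibbs start \cite{ds}, and the value of the threshold energy in the limit $T\to0$ \cite{sellke}.

In this paper $\tau$ is large but independent of $N$. We solve the steady state for every $n\le1$, at all temperatures above and below $T_d$, with no ansatz. This range contains all three phases of \cite{ans}. The RS values of the energy and the order parameter turn out to be correct on a larger domain than the statics assigns to them. The 1RSB values are not realized. The first-order transition which \cite{ans} finds for $n>1$ is not treated.

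The proof squeezes the order parameter between two bounds. The lower bound comes from the entropy balance and from the monotonicity of relaxation. It uses the idea that small entropy production enforces equilibrium relations at finite times \cite{cdk}, which we implement with forward and backward martingales as in \cite{lz}. The upper bound comes from It\^o's formula for the conditional mean of a future spin configuration. It is inspired by the bound of Huang and Sellke for Lipschitz algorithms \cite{hs,sellke}, by Subag's use of the Hessian \cite{subag}, and by the martingale control problem of \cite{ams}. Here it has to include the feedback of the spins on the couplings, which carries the system beyond the threshold of those works.

Section \ref{sec:model} defines the model and states the result. Section \ref{sec:gen} derives three general properties of the steady state. Section \ref{sec:fast} treats finite observation times. Section \ref{sec:slow} treats times of order $\tau$ and completes the proof. The last section compares the outcome with the adiabatic theory. Standard estimates are proved in two appendices.

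\section{The model, its two baths and the main result}
\label{sec:model}

Fix an integer $p\ge2$. The spins lie on $S_N=\{\si\in\mathbb R^N:|\si|^2=N\}$, and the overlap is $R(x,y)=x\cdot y/N$. The couplings form a symmetric tensor $J$ of order $p$. For vectors, matrices and tensors, the dot and $|\cdot|$ are the Euclidean product and norm. Put
\[
\phi(x)=N^{-(p-1)/2}x^{\otimes p},\qquad H_J(x)=J\cdot\phi(x),
\]
so that $\phi(x)\cdot\phi(y)=NR(x,y)^p$. The total energy is $-H_J(\si)+T_J|J|^2/2$. With $\beta=1/T$, $n=T/T_J\ge0$ and $\ep=1/\tau\le1$, the Langevin equations are
\begin{align}
d\si_t&=b(\si_t,J_t)\,dt+\sqrt2\,\Pi_{\si_t}dB_t,
\qquad b(\si,J)=\beta\,\Pi_\si\nabla H_J(\si)-(1-N^{-1})\si,\label{eq:spin}\\
dJ_t&=\ep\,[\,n\beta\phi(\si_t)-J_t\,]\,dt+\sqrt{2\ep}\,dW_t.\label{eq:coup}
\end{align}
Here $\Pi_\si$ projects on $\si^\perp$, and $B,W$ are independent standard Brownian motions. This is the model of \cite{ans} with their choice $v=T_J$, in units where their parameter $\mu$ is
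\[
\mu=p\beta^2 .
\]
As is customary for spherical models, we keep the terms with repeated indices. The diffusion is elliptic and $|J|^2$ is a Lyapunov function. Hence it has a unique stationary law $\pi$, with a smooth positive density. From now on $(\si_t,J_t)_{t\in\mathbb R}$ is the stationary process.

For $0\le q<1$ define
\begin{equation}\label{eq:A}
A_n(q)=\frac q{1-q}-\mu q^{p-1}[1+(n-1)q]=A_1(q)+(1-n)\mu q^p .
\end{equation}
The RS equation of \cite{ans} is $A_n(q)=0$. Let $\qrs$ be its largest solution in $[0,1)$. With the convention $0^0=1$, put
\[
T_d^2=\frac{p(p-2)^{p-2}}{(p-1)^{p-1}},\qquad
T_{1,\rm rs}^2=p\max_{0\le q\le1}q^{p-2}(1-q)[1+(n-1)q].
\]
For $n>1$ we have $T_{1,\rm rs}\ge T_d$. For $T<T_d$, let $\qth$ be the largest solution in $(0,1)$ of the marginality condition
\begin{equation}\label{eq:marg}
\mu(p-1)q^{p-2}(1-q)^2=1 .
\end{equation}
We write $X\rightsquigarrow x$ for $\lim_{\tau\to\infty}\limsup_{N\to\infty}\E|X-x|=0$.

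\begin{theorem}
Let $p\ge2$ and $T>0$. Assume either that $0\le n\le1$ and $T\ne T_d$, or that $n>1$ and $T>T_{1,\rm rs}$. Put
\[
q_*=0\quad\text{if }T>T_d,\qquad q_*=\max(\qth,\qrs)\quad\text{if }T<T_d .
\]
\begin{enumerate}
\item[(i)] The interaction energy satisfies $H_{J_0}(\si_0)/N\rightsquigarrow h_*:=\beta+A_1(q_*)/(p\beta)$.
\item[(ii)] For each fixed $t\ge0$ we have $R(\si_0,\si_t)\rightsquigarrow C(t)$, where $C$ is the unique $C^1$ solution of
\begin{equation}\label{eq:mct}
C'(t)+C(t)+\mu\int_0^tC(t-s)^{p-1}C'(s)\,ds=a\,[1-C(t)],\qquad C(0)=1,
\end{equation}
with $a=A_1(q_*)$. This solution decreases to $q_*$.
\item[(iii)] If $T<T_d$, assume also that $\qrs\ne\qth$. Then for every $S<\infty$
\[
\int_0^S\Bigl|\,|R(\si_0,\si_{s\tau})|-\mathcal C(s)\Bigr|\,ds\rightsquigarrow0 .
\]
If $T<T_d$ and $\qrs>\qth$, the function $\mathcal C$ is
\begin{equation}\label{eq:gamma}
\mathcal C(s)=\qrs\,e^{-\gamma s},\qquad \gamma=\frac{1-\qrs}{n\qrs-(p-2)(1-\qrs)} .
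\end{equation}
In the other cases $\mathcal C=0$.
\end{enumerate}
For $0\le n\le1$ and $T=T_d$, statement (i) holds with $h_*=\beta$.
\end{theorem}

We shall see that for $0<n\le1$ and $T<T_d$, the difference $\qrs-\qth$ has the sign of $T_{\rm st}-T$, where
\begin{equation}\label{eq:Tst}
T_{\rm st}^2=\frac{n^2p(p-1)(p-2)^{p-2}}{(n+p-2)^p}.
\end{equation}
This is the temperature below which the RS solution was found in \cite{ans} to be linearly stable. So there is an RS glass for $T<T_{\rm st}$, a marginal glass for $T_{\rm st}<T<T_d$, and a paramagnet for $T>T_d$. The middle interval is empty if $p=2$ or $n=1$.

\section{The steady state: general structure}
\label{sec:gen}

In this section and the next, $n\ge0$ and $T>0$ are arbitrary. Constants $K,c>0$ never depend on $N$. Put
\[
X(x_1,\dots,x_p)=N^{-(p-1)/2}\,{\rm Sym}(x_1\otimes\dots\otimes x_p),\qquad
\|J\|=\max_{x_i\in S_N}\frac{|J\cdot X(x_1,\dots,x_p)|}N .
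\]
On the ball $|x|^2\le N$, the $j$-th derivative of $H_J$ has operator norm at most $K\|J\|N^{1-j/2}$.

The \emph{frozen dynamics} is \eqref{eq:spin} with $J$ held fixed, that is, the case $\ep=0$. Its generator is $L=\Delta_\si+\beta\nabla_\si H_J\cdot\nabla_\si$, with derivatives taken on the sphere. An \emph{observable} is a smooth function $F(\si_{t_1},\dots,\si_{t_l};J)$ whose gradient in each spin argument is $O(N^{-1/2})$ when $\|J\|$ is bounded.

The following facts are proved in Appendix A. In them $t\le\ell$, and $\Lambda(J)$ stands for a bound $\exp[K(1+\|J\|)]$, where $K$ depends on $\ell$ but not on $\ep$.
\begin{enumerate}
\item[(F1)] Under $\pi$, each exponential moment of $\|J\|$ is bounded uniformly in $N$ and $\ep$. Also $\pi(\|J\|>K)\le e^{-N}$, with $K$ independent of $\ep$.
\item[(F2)] For $0\le\ep\le1$, the derivative of $U_t(\si,J)=\E[\si_t\mid\si_0=\si,J_0=J]$ has operator norm at most $\Lambda(J)$.
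\item[(F3)] Start the true and the frozen dynamics at $(\si,J)$, with the same noise $B$. The mean squared distance between the two spin configurations at time $t$ is at most $\ep N\Lambda(J)$.
\item[(F4)] Let $F$ be an observable and $g_F(\si)$ its mean for the frozen dynamics started at $\si$. Then $g_F$ is an observable. For each $\eta>0$ the event $|F-g_F(\si_0)|>\eta$ has probability at most $2e^{-cN}$, uniformly in $\si_0$ and in bounded $\|J\|$.
\end{enumerate}

\subsection{The entropy balance}

Let $\nu$ be the law under which $\si$ is uniform and $J-\beta\phi(\si)$ is an independent standard Gaussian tensor. Its density is proportional to $\exp(\beta H_J(\si)-|J|^2/2)$, so it is the reversible measure for $n=1$. Put $f=d\pi/d\nu$ and $\xi=\nabla_J\ln f$. The next lemma is an estimate of the type found in \cite{br}.

\begin{lemma}\label{lem:bal}
In the steady state,
\begin{equation}\label{eq:bal}
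\tau\,\E|\nabla_\si\ln f|^2+\E|\xi|^2=(n-1)\beta\,\E[\xi\cdot\phi(\si)]=(n-1)\beta\,(\E H_J(\si)-\beta N).
\end{equation}
Each term on the left is at most $(n-1)^2\beta^2N$.
\end{lemma}

\begin{proof}
The generator is $L+\ep L_1+\ep(n-1)\beta\phi\cdot\nabla_J$, where $L_1=\Delta_J+(\beta\phi-J)\cdot\nabla_J$. Both $L$ and $L_1$ are symmetric under $\nu$. For Lipschitz $g$ of compact support, stationarity therefore gives
\[
\int(\tau\nabla_\si f\cdot\nabla_\si g+\nabla_Jf\cdot\nabla_Jg)\,d\nu=(n-1)\beta\int f\,\phi\cdot\nabla_Jg\,d\nu .
\]
Take $g=\chi_r\lambda(f)$. Here $\lambda$ is the logarithm truncated at $\pm k$, and $\chi_r=\chi(|J|^2/r)$ is a smooth cutoff which increases to one as $r\to\infty$.

The terms containing $\nabla_J\chi_r$ vanish as $r\to\infty$. This is clear on the right. The term on the left equals $-\int(\int_0^f\lambda)\,L_1\chi_r\,d\nu$, where $|\int_0^f\lambda|\le kf$ and $L_1\chi_r$ tends to zero boundedly.

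The remaining terms are those of the first equality in \eqref{eq:bal}, with the extra weight $\chi_r1_{|\ln f|<k}$. Since $|\phi|^2=N$, the Cauchy--Schwarz inequality bounds them by $(n-1)^2\beta^2N$ in the limit $r\to\infty$. We may then let $k\to\infty$. The second equality is Gaussian integration by parts.
\end{proof}

\subsection{Approximate reversibility}

From here to the end of section \ref{sec:fast}, $\si_t$ denotes the frozen dynamics started from $(\si_0,J)\sim\pi$. We write $X\approx Y$ if $X-Y$ tends to zero in probability when $N\to\infty$ and then $\ep\to0$.

\begin{lemma}\label{lem:rev}
Fix $\ell$ and $\kappa$. Let $\mathcal A_J$ be a set of paths on $[0,\ell]$ which the frozen dynamics hits with probability at most $2e^{-cN}$, for every starting point and all $\|J\|\le\kappa$. Then
\[
\limsup_{N\to\infty}\mathbb P\bigl((\si_{\ell-t})_{t\le\ell}\in\mathcal A_J,\ \|J\|\le\kappa\bigr)\le K\ep .
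\]
\end{lemma}

\begin{proof}
Condition on $J$. The Gibbs measure of the spins is $\nu(\cdot|J)$. Let $f_t$ be the density of $\si_t$ with respect to it, and let $I_t$ be the mean of $|\nabla_\si\ln f_t(\si_t)|^2$. Let $\mathbf Q$ be the reversible path law started from the Gibbs measure.

The actual path law is $\mathbf P=f_0(\si_0)\mathbf Q$. Under $\hat{\mathbf P}=f_\ell(\si_\ell)\mathbf Q$, the reversed path follows the frozen dynamics. The relative entropy of these two laws is
\[
{\rm KL}(\mathbf P|\hat{\mathbf P})=\E[\ln f_0(\si_0)-\ln f_\ell(\si_\ell)\mid J]=\int_0^\ell I_t\,dt .
\]
The spherical Hessian of $H_J$ is bounded by $K\kappa$. The Bakry--\'Emery estimate $|\nabla_\si e^{tL}g|\le e^{Kt}e^{tL}|\nabla_\si g|$ \cite{bgl} then gives $I_t\le e^{2Kt}I_0$. Moreover $\nabla_\si\ln f_0=\nabla_\si\ln f$, so $\E I_0\le K\ep N$ by Lemma \ref{lem:bal}. It remains to apply the entropy inequality
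\[
\mathbf P(\mathcal A)\le\frac{{\rm KL}(\mathbf P|\hat{\mathbf P})+\ln2}{\ln(1/\hat{\mathbf P}(\mathcal A))}
\]
and to average over $J$.
\end{proof}

By (F1) we may afterwards send $\kappa$ to infinity. Thus every relation which the frozen dynamics satisfies with exponentially high probability holds also for the reversed path, in the sense of $\approx$.

\subsection{Integration by parts over the couplings}

Let $X$ be a bounded symmetric tensor which is a measurable function of the path $(\si_t)_{t\le\ell}$ alone. Put $H_X=X\cdot\phi$ and
\begin{equation}\label{eq:D}
D(X)=\frac1N\Bigl\{J\cdot X-\frac\beta2\Bigl[H_X(\si_0)+H_X(\si_\ell)-\int_0^\ell LH_X(\si_t)\,dt\Bigr]\Bigr\}.
\end{equation}
The operator $L$ acts here with $X$ held fixed.

\begin{lemma}\label{lem:ibp}
Let $w$ be a bounded function of the path and of $J$, smooth in $J$, with $X\cdot\nabla_Jw$ bounded. Then
\[
N\,\E[wD(X)]=\E[w\,X\cdot\xi(\si_0,J)]+\E[X\cdot\nabla_Jw].
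\]
\end{lemma}

\begin{proof}
Take as reference the product of Lebesgue measure for $J$ and the law of the stationary diffusion with generator $\Delta_\si$. By the Girsanov and It\^o formulas, the joint density of $J$ and the path is proportional to
\[
f(\si_0,J)\exp\Bigl\{-\frac{|J|^2}2+\frac\beta2[H_J(\si_0)+H_J(\si_\ell)]
-\int_0^\ell\Bigl(\frac\beta2\Delta_\si H_J+\frac{\beta^2}4|\nabla_\si H_J|^2\Bigr)(\si_t)\,dt\Bigr\}.
\]
Its logarithmic derivative in $J$ along $X$ is $X\cdot\xi-ND(X)$, which is integrable. Now integrate by parts in $J$ with the path fixed.
\end{proof}

\section{Finite observation times}
\label{sec:fast}

Consider the random functions of the time variables
\[
R(\si_s,\si_t),\qquad R(b(\si_s,J),\si_t),\qquad J\cdot X_\bft/N,
\]
where $\bft=(t_1,\dots,t_p)$ and $X_\bft=X(\si_{t_1},\dots,\si_{t_p})$. For bounded times and bounded $\|J\|$ we have $\E|\si_t-\si_s|^{2k}\le K_kN^k|t-s|^k$. So these functions are tight for locally uniform convergence, uniformly in $N$ and $\ep$.

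Take any sequence $\ep\to0$, and for each of its terms any sequence $N\to\infty$. After passing to subsequences, the three functions converge jointly in law in the iterated limit. It suffices to prove the theorem along such subsequences. We fix one, and write $\Lim$ for $\limsup_\ep\limsup_N$ along it. The limit of $J\cdot X_\bft/N$ is denoted by $h(\bft)$, and $h_0=h(0,\dots,0)$. At this stage all limits may be random.

\subsection{Time-translation invariance}

Let $g(\si;J)$ be an observable. The martingale $g(\si_t)-g(\si_0)-\int_0^tLg(\si_s)\,ds$ has quadratic variation $O(1/N)$, so it is small with exponentially high probability. By Lemma \ref{lem:rev}, also $g(\si_0)-g(\si_t)-\int_0^tLg(\si_s)\,ds\approx0$. Subtracting the two relations gives
\begin{equation}\label{eq:cons}
g(\si_t)\approx g(\si_0).
\end{equation}
Now shift all time arguments of an observable $F$ by $t$. By (F4) and \eqref{eq:cons}, the result is $\approx g_F(\si_t)\approx g_F(\si_0)\approx F$. Hence the three limit functions are almost surely invariant under time shifts. In particular, the limit of $R(\si_s,\si_t)$ has the form $C(|t-s|)$.

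For $s<t$, It\^o's formula for the path and for its reversal gives
\[
\int_s^tR(b(\si_v,J),\si_s)\,dv\approx R(\si_s,\si_t)-1\approx\int_s^tR(b(\si_v,J),\si_t)\,dv .
\]
Therefore $C$ is continuously differentiable, and the limit of $R(b(\si_s,J),\si_t)$ is $C'(|t-s|)$ for both orders of $s$ and $t$. Setting $s=t$ gives $C'(0)=-1$.

Let $m_t(\si)$ be the mean of the frozen dynamics at time $t$, started at $\si$. We apply (F4) forwards from time $t$, then backwards from time $t$, and then \eqref{eq:cons}. All functions involved are observables by (F2). The result is
\begin{equation}\label{eq:gram}
R(\si_0,\si_{t+s})\approx R(\si_0,m_s(\si_t))\approx R(m_t(\si_t),m_s(\si_t))\approx R(m_t(\si_0),m_s(\si_0)).
\end{equation}
So the kernel $C(t+s)$ is positive semidefinite. A bounded continuous function on $[0,\infty)$ with this property is the Laplace transform of a finite positive measure on $[0,\infty)$ \cite{widder}. Thus $C$ is convex and decreases to a limit
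\[
q=C(\infty)\in[0,1),
\]
which we call the plateau. Also, $C'$ is integrable and tends to zero.

\subsection{The equation for the correlation function}

We have $H_{X_\bft}(\si)=N\prod_iR(\si_{t_i},\si)$. Hence
\[
N^{-1}LH_{X_\bft}(\si)=\sum_iR(\si_{t_i},b(\si,J))\prod_{j\ne i}R(\si_{t_j},\si)+O(1/N).
\]
Order the times as $t_1\le\dots\le t_p\le\ell$, and put
\[
P(s)=\prod_iC(|s-t_i|),\qquad \tilde P(s)=\sum_iC'(|s-t_i|)\prod_{j\ne i}C(|s-t_j|).
\]
Then $\tilde P=-P'$ for $s<t_1$, and $\tilde P=P'$ for $s>t_p$. So the limit of $D(X_\bft)$ is
\begin{equation}\label{eq:d}
d(\bft)=h(\bft)-\frac\beta2\Bigl[P(t_1)+P(t_p)-\int_{t_1}^{t_p}\tilde P(s)\,ds\Bigr].
\end{equation}
It does not depend on $\ell$, and it is invariant under time shifts.

\begin{lemma}\label{lem:d}
Almost surely $d(\bft)=h_0-\beta$ for all $\bft$.
\end{lemma}

\begin{proof}
Let $\bft+j$ be the tuple $\bft$ shifted by $j$, and take
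\[
X=\frac1k\sum_{j=1}^k\bigl(X_{\bft+j}-\phi(\si_j)\bigr).
\]
By shift invariance, the limit of $D(X)$ is $\delta=d(\bft)-(h_0-\beta)$ for every $k$. Apply Lemma \ref{lem:ibp} with $w=\tanh D(X)$. By \eqref{eq:D},
\[
X\cdot\nabla_JD(X)=\frac1N\Bigl(|X|^2+\frac{\beta^2}2\int_0^\ell|\nabla_\si H_X(\si_t)|^2dt\Bigr)=O(1).
\]
Since $\E|\xi|^2\le(n-1)^2\beta^2N$, we obtain
\[
\E[\delta\tanh\delta]\le|n-1|\,\beta\,\bigl(\Lim\E|X|^2/N\bigr)^{1/2}.
\]
Expand $|X|^2/N$ as a double average over $j$ and $j'$. Each term consists of four scalar products, two with each sign. The limit of each of them tends to $q^p$ as $|j-j'|\to\infty$. So the right side vanishes as $k\to\infty$, and $\delta=0$. By continuity this holds for all $\bft$ at once.
\end{proof}

\begin{lemma}\label{lem:mct}
Almost surely $C$ solves \eqref{eq:mct} with $a=A_1(q)$, and
\begin{equation}\label{eq:h0}
h_0=\beta+\frac{A_1(q)}{p\beta},\qquad A_1(q)\le A_1(x)\quad\text{for all }x\in[q,1).
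\end{equation}
\end{lemma}

\begin{proof}
Take $\bft=(0,\dots,0,t)$ in Lemma \ref{lem:d}. One integration by parts in \eqref{eq:d} gives
\[
h(\bft)=h_0-\beta+\beta C(t)-\beta\int_0^tC(t-s)^{p-1}C'(s)\,ds .
\]
On the other hand, $C'(t)$ is the limit of $R(b(\si_0,J),\si_t)$. By the definition of $b$, this is $p\beta h(\bft)-(1+p\beta h_0)C(t)$. The two relations give \eqref{eq:mct} with $a=p\beta(h_0-\beta)$.

As $t\to\infty$, the integral tends to $-q^{p-1}(1-q)$. Hence $a=A_1(q)$.

At finite $t$, the integral is at most $-C(t)^{p-1}[1-C(t)]$, and $C'(t)\le0$. So $a\le A_1(C(t))$ for all $t>0$. This last argument is the stability criterion of \cite{chs}.
\end{proof}

By (F1), $h_0$ is bounded. Therefore $\bar q:=\operatorname{ess\,sup}q$ is less than one.

\subsection{Two further properties of the plateau}

The first is the form which the entropy balance takes in the limit.

\begin{lemma}\label{lem:second}
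$\E\bigl[q^{-p}A_1(q)A_n(q);\,q>0\bigr]\le0$.
\end{lemma}

\begin{proof}
Take $X=k^{-1}\sum_{j\le k}\phi(\si_j)$ and $w=w(R(\si_0,\si_k))$, with $w$ bounded and continuous. By Lemma \ref{lem:ibp},
\[
\E|\xi|^2\ge\E[2wX\cdot\xi-w^2|X|^2]=\E[2NwD(X)-w^2|X|^2].
\]
Bound the left side by \eqref{eq:bal}, pass to the limit, and let $k\to\infty$. The required uniform integrability follows from (F1). We get
\[
(n-1)\beta\,\E[h_0-\beta]\ge\E[2w(q)(h_0-\beta)-w(q)^2q^p].
\]
Choose $w(q)=A_1(q)/[p\beta(q^p+\eta)]$ on $[0,\bar q]$, use \eqref{eq:h0}, and let $\eta\downarrow0$. Since $A_1(0)=0$, this gives $\E[q^{-p}A_1(q)^2;q>0]\le(n-1)\mu\,\E A_1(q)$. By \eqref{eq:A}, that is the claim.
\end{proof}

The second gives the energy at the mean $m_k(\si_0)$. Define
\[
z(q)=\beta q^{p/2-1}(1-q),\qquad \mathcal E(z)=\frac1{pz}+(p-1)z,\qquad z_*=\frac1{\sqrt{p(p-1)}},
\]
and
\[
\Psi(q)=\frac q{p\beta(1-q)}+(p-1)\beta q^{p-1}(1-q).
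\]
The function $\mathcal E$ is strictly decreasing on $(0,z_*]$. Equation \eqref{eq:marg} says that $z(q)=z_*$. For $q>0$,
\begin{equation}\label{eq:Az}
\Psi(q)=q^{p/2}\mathcal E(z(q)),\qquad
A_n(q)=p\beta q^{p/2}\Bigl[\frac1{pz(q)}-z(q)-n\beta q^{p/2}\Bigr].
\end{equation}

\begin{lemma}\label{lem:depth}
In the iterated limit followed by $k\to\infty$, the pair $\bigl(|m_k(\si_0)|^2/N,\ H_J(m_k(\si_0))/N\bigr)$ converges in law to $(q,\Psi(q))$.
\end{lemma}

\begin{proof}
Put $\bar\si=k^{-1}\sum_{j\le k}\si_j$. By (F4) and \eqref{eq:gram}, the limit of $|m_k(\si_0)-\bar\si|^2/N$ is
\[
C(2k)-\frac2k\sum_{j\le k}C(k+j)+\frac1{k^2}\sum_{i,j\le k}C(|i-j|).
\]
This vanishes as $k\to\infty$, so we may replace $m_k(\si_0)$ by $\bar\si$. The last sum is the limit of $|\bar\si|^2/N$, and it tends to $q$.

The limit of $H_J(\bar\si)/N$ is the average of the bounded function $h$ over $\{1,\dots,k\}^p$. In most of these tuples all gaps are large. As the gaps grow, $P(t_1)$ and $P(t_p)$ tend to $q^{p-1}$, and the integral in \eqref{eq:d} tends to $-2(p-1)q^{p-1}(1-q)$. By Lemma \ref{lem:d},
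\[
h(\bft)\to h_0-\beta+\beta q^{p-1}[1+(p-1)(1-q)] .
\]
By \eqref{eq:h0}, this equals $\Psi(q)$.
\end{proof}

\section{Observation times of order $\tau$}
\label{sec:slow}

We return to the true stationary process, with filtration $\mathcal F_t$. By (F3), its overlaps at finite times have the same limit $C$. Lemma \ref{lem:depth} also holds with $U_k(\si_0,J_0)$ in place of $m_k(\si_0)$.

\subsection{The energy of the predicted configuration}

Fix an integer $k\ge1$ and $z\in(0,z_*)$. For $t\le0$ define
\[
M_t=\E[\si_k\mid\mathcal F_t]=U_{k-t}(\si_t,J_t),\qquad \rho_t=\frac{|M_t|^2}N,\qquad
Y_t=\frac{H_{J_t}(M_t)}N-\mathcal E(z)\rho_t^{p/2}.
\]
We work on the interval $-S\tau\le t\le0$. The symbol $o_N(1)$ denotes a term which tends to zero in $L^1$ as $N\to\infty$, with all other parameters fixed.

The function $U$ is smooth by parabolic regularity. So $dM_t=Q_t\,d(B_t,W_t)$, where $Q_t$ maps the space of both noises to $\mathbb R^N$. By (F2),
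\begin{equation}\label{eq:Q}
\|Q_t\|_{\rm op}\le\Lambda(J_t).
\end{equation}
This bound depends on $S\tau+k$, but its moments are bounded in $N$. This is the step which requires that $N\to\infty$ be taken first.

Let $x_t=M_t/\sqrt{\rho_t}\in S_N$, with an arbitrary fixed choice if $M_t=0$. By Appendix B, the spectrum of $\nabla^2H_{J_t}(x)$ follows the semicircle law of variance $p(p-1)$, uniformly in $x\in S_N$. The upper edge of this law is $p\mathcal E(z_*)$. Its Stieltjes transform at the point $p\mathcal E(z)=1/z+p(p-1)z$ equals $z$.

Put $\Gamma^0_t=p\mathcal E(z)I-\nabla^2H_{J_t}(x_t)$ and $c_0=p\mathcal E(z)-p\mathcal E(z_*)>0$. Let $\Gamma_t$ be obtained from $\Gamma_t^0$ by raising all eigenvalues below $c_0$ to $c_0$. Then, in every $L^r$ with $r<\infty$,
\begin{equation}\label{eq:traces}
\frac{\tr(\Gamma_t-\Gamma_t^0)}N\to0,\qquad
\frac{\tr\Gamma_t^{-1}}N\to z,\qquad
\frac{\tr\Gamma_t^{-2}}N\to\frac{z^2}{1-p(p-1)z^2}.
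\end{equation}

The derivative $\phi'(M_t)$ satisfies
\[
\phi'(M_t)^{\top}\phi'(M_t)=p\rho_t^{p-1}I+p(p-1)\rho_t^{p-2}M_tM_t^\top/N .
\]
By polar decomposition, $\phi'(M_t)$ equals $(p\rho_t^{p-1})^{1/2}O_t$ plus a bounded operator of rank one, where $O_t$ is an isometry from $\mathbb R^N$ into the symmetric tensors. We regard $O_t$ as a map into the $W$-component of the noise space, and put
\[
Q_t^*=(2\ep p\rho_t)^{1/2}\,\Gamma_t^{-1}O_t^\top .
\]

\begin{lemma}\label{lem:ito}
We have
\begin{equation}\label{eq:main}
Y_0+\Omega=e^{-S}Y_{-S\tau}+\int_{-S\tau}^0\ep e^{\ep t}
\Bigl[n\beta R(\si_t,M_t)^p-\Bigl(\frac1{pz}-z\Bigr)\rho_t^{p/2}\Bigr]dt+o_N(1),
\end{equation}
where
\[
\Omega=\frac1{2N}\int_{-S\tau}^0e^{\ep t}\rho_t^{p/2-1}\tr\bigl[(Q_t-Q^*_t)^\top\Gamma_t(Q_t-Q_t^*)\bigr]\,dt\ge0 .
\]
\end{lemma}

\begin{proof}
Apply It\^o's formula to $Y_t$. Its gradient in $(M,J)$ is $O((1+\|J\|)N^{-1/2})$. So by \eqref{eq:Q} the martingale part is $o_N(1)$.

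By homogeneity, $\nabla^2H_J(M_t)=\rho_t^{p/2-1}\nabla^2H_J(x_t)$. The Hessian of $N\rho^{p/2}$ in $M$ is $p\rho^{p/2-1}I$ plus a bounded operator of rank one. By \eqref{eq:Q}, terms of rank one contribute $O(\Lambda^2/N)$ to the drift. Up to such terms the drift is
\[
\ep\Bigl[n\beta R(\si,M)^p-\frac{H_J(M)}N\Bigr]
-\frac{\rho^{p/2-1}}{2N}\tr(Q^\top\Gamma^0Q)+\frac{(2\ep p\rho^{p-1})^{1/2}}N\tr(QO).
\]
The last term is the covariation of $J$ and $\phi(M)$.

Replacing $\Gamma^0$ by $\Gamma$ changes the drift by at most $\Lambda^2\tr(\Gamma-\Gamma^0)/N=o_N(1)$. After this replacement we complete the square. The two trace terms become
\[
\ep p\rho^{p/2}\,\frac{\tr\Gamma^{-1}}N-\frac{\rho^{p/2-1}}{2N}\tr\bigl[(Q-Q^*)^\top\Gamma(Q-Q^*)\bigr].
\]
Now use \eqref{eq:traces}, together with $H_J(M)/N=Y+\mathcal E(z)\rho^{p/2}$ and $\mathcal E(z)-pz=1/(pz)-z$. Integrating $d(e^{\ep t}Y_t)$ gives \eqref{eq:main}.
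\end{proof}

\subsection{The strength of the feedback}

The feedback enters \eqref{eq:main} through $R(\si_t,M_t)$. We show that only the slow part of $\si_t$ contributes to this overlap. Put
\[
\Theta(\si,x)=\Bigl(|R(\si,x)|-\sqrt{\bar q\,|x|^2/N}\Bigr)_+ .
\]
Then
\begin{equation}\label{eq:feed}
|R(\si_t,M_t)|^p\le(\bar q\rho_t)^{p/2}+p\,\Theta(\si_t,M_t).
\end{equation}

\begin{lemma}\label{lem:feed}
For all $S$ and $k$, $\ \Lim\E\int_{-S\tau}^0\ep\,\Theta(\si_t,M_t)\,dt=0$.
\end{lemma}

\begin{proof}
Cover the interval by at most $S\tau/\ell+1$ windows of length $\ell$. In each window replace $M_t$ by its value at the left end. The mean squared increments of the martingale $M$ over the windows add up to at most $N$. By the Cauchy--Schwarz inequality, the error is at most $2\ep\ell(S\tau/\ell+1)^{1/2}$, which vanishes with $\ep$.

By stationarity, and by homogeneity in $x$, it remains to show that
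\[
\lim_{\ell\to\infty}\Lim\E\sup_{x\in S_N}\frac1\ell\int_0^\ell\Theta(\si_t,x)\,dt=0 .
\]
For $x\in S_N$, $\eta>0$ and an integer $j$, we have $\Theta(\si,x)\le\eta+R(\si,x)^{2j}/(\sqrt{\bar q}+\eta)^{2j}$. The Cauchy--Schwarz inequality for tensors of order $2j$ gives
\[
\frac1\ell\int_0^\ell R(\si_t,x)^{2j}dt\le\Bigl(\frac1{\ell^2}\int_0^\ell\!\!\int_0^\ell R(\si_t,\si_s)^{2j}\,dt\,ds\Bigr)^{1/2}.
\]
In the iterated limit followed by $\ell\to\infty$, the mean of the right side tends to $\E q^j\le\bar q^{\,j}$. Let $j\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:upper}
If $T<T_d$ and $n\ge0$, then $\bar q\le\max(\qth,\qrs)$.
\end{lemma}

\begin{proof}
Suppose not. Then $z(\bar q)<z_*$ and $A_n(\bar q)>0$. By \eqref{eq:Az} we can choose $z\in(z(\bar q),z_*)$ with
\[
n\beta\bar q^{\,p/2}\le\frac1{pz}-z .
\]
For this $z$, equations \eqref{eq:main} and \eqref{eq:feed} and Lemma \ref{lem:feed} give $\Lim\E(Y_0)_+\le Ke^{-S}$. Here $K$ is a bound for $\E\|J\|+\mathcal E(z)$. Since $Y_0$ does not depend on $S$, we have $\Lim\E(Y_0)_+=0$.

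Let $k\to\infty$. By Lemma \ref{lem:depth}, $\Psi(q)\le\mathcal E(z)q^{p/2}$ almost surely. By continuity this holds at $q=\bar q$, where it reads $\mathcal E(z(\bar q))\le\mathcal E(z)$. That is impossible, because $\mathcal E$ is strictly decreasing on $(0,z_*]$.
\end{proof}

\subsection{The phase diagram}

We now prove statements (i) and (ii). By Lemma \ref{lem:mct} and (F1), it is enough to show that $q=q_*$ almost surely. Uniqueness for \eqref{eq:mct} follows from Gronwall's lemma, applied to the difference of the derivatives of two solutions.

\subsubsection*{The case $T\ge T_d$}

If $n\le1$ and $T>T_d$, then $A_n\ge A_1>0$ on $(0,1)$. If $n>1$ and $T>T_{1,\rm rs}$, then $A_1\ge A_n>0$ on $(0,1)$. In both cases Lemma \ref{lem:second} gives $q=0$.

If $n\le1$ and $T=T_d$, then $A_n\ge A_1\ge0$. The same lemma gives $A_1(q)=0$, and hence $h_0=\beta$.

\subsubsection*{The case $T<T_d$}

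At $q_d=(p-2)/(p-1)$, the left side of \eqref{eq:marg} equals $T_d^2/T^2>1$. So $\qth$ exists and exceeds $q_d$. We have
\[
(1-x)^2A_1'(x)=1-\mu(p-1)x^{p-2}(1-x)^2 ,
\]
and $x^{p-2}(1-x)^2$ is unimodal. So $\qth$ is the only local minimum of $A_1$ in $(0,1)$. Since $A_1(0)=0$ and $A_1$ takes negative values, $\qth$ is its unique global minimum. By \eqref{eq:h0} and Lemma \ref{lem:upper}, for every $n\ge0$,
\begin{equation}\label{eq:sand}
\qth\le q\le\max(\qth,\qrs)\quad\text{almost surely}.
\end{equation}
If $\qrs\le\qth$, this gives $q=\qth$.

Now let $n\le1$ and $\qrs>\qth$. The function
\begin{equation}\label{eq:mono}
\frac{1-x}xA_n(x)=1-\mu x^{p-2}(1-x)[1+(n-1)x]
\end{equation}
is strictly increasing on $(q_d,1)$. Hence $A_1\le A_n<0$ on $[\qth,\qrs)$. So the product $A_1A_n$ is positive on that interval, and it vanishes at $\qrs$. Lemma \ref{lem:second} and \eqref{eq:sand} force $q=\qrs$. This proves (i) and (ii).

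To locate the boundary between the two glasses, insert \eqref{eq:marg} in \eqref{eq:mono}. For $n\le1$ this shows that $\qrs-\qth$ has the sign of
\begin{equation}\label{eq:xth}
n-\frac{(p-2)(1-\qth)}{\qth}.
\end{equation}
As $T$ grows from $0$ to $T_d$, $\qth$ decreases strictly from $1$ to $q_d$. For $n>0$ it reaches $(p-2)/(n+p-2)$ at the temperature \eqref{eq:Tst}.

\subsection{The decay of correlations}

It remains to prove (iii). We now know that $q=\bar q=q_*$. The bound \eqref{eq:Q} holds up to time $k$. So for $t\le0$ the conditional variance of $R(\si_t,\si_k)$ given $\mathcal F_t$ has mean $O(1/N)$, and
\[
R(\si_t,\si_k)=R(\si_t,M_t)+o_N(1).
\]
A shift of the time difference by $k$ changes the mean of the integral in (iii) by $O(\ep k)$. By stationarity, it is therefore enough to find $|R(\si_t,M_t)|$ on a fixed interval $\mathcal I=[-S_0\tau,0]$, in $L^1$ for the measure $\ep\,dt$, and we may let $k\to\infty$ after the iterated limit. We use \eqref{eq:main} with $S\ge S_0$. The quantities on $\mathcal I$ do not depend on $S$.

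\emph{The paramagnet.} Here $\bar q=0$, and Lemma \ref{lem:feed} is the claim.

\emph{The marginal glass.} Here $\qrs<\qth=q$, so $A_n(q)>0$. By \eqref{eq:Az},
\[
\delta:=\frac1{pz_*}-z_*-n\beta q^{p/2}>0 .
\]
For $z<z_*$ close to $z_*$, equations \eqref{eq:main} and \eqref{eq:feed} and Lemmas \ref{lem:depth} and \ref{lem:feed} give
\[
\delta\,\limsup_{k\to\infty}\Lim\E\int_{\mathcal I}\ep e^{\ep t}\rho_t^{p/2}dt\le Ke^{-S}+\mathcal E(z)-\mathcal E(z_*).
\]
Let $S\to\infty$ and $z\uparrow z_*$. Since $|R(\si_t,M_t)|\le\rho_t^{1/2}$, the claim follows.

\emph{The RS glass.} Here $q=\qrs>\qth$, and $n>0$ by \eqref{eq:xth}. Take $z=z(q)$. By \eqref{eq:Az}, $1/(pz)-z=n\beta q^{p/2}$. Write $o(1)$ for terms which vanish in $L^1$ in the iterated limit followed by $k\to\infty$. By Lemma \ref{lem:depth}, $Y_0=o(1)$ and $\rho_0=q+o(1)$. So \eqref{eq:main} becomes
\[
\Omega+n\beta\int_{-S\tau}^0\ep e^{\ep t}\bigl[(q\rho_t)^{p/2}-R(\si_t,M_t)^p\bigr]dt=e^{-S}Y_{-S\tau}+o(1).
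\]
By \eqref{eq:feed} and Lemma \ref{lem:feed}, the negative part of the integrand contributes $o(1)$. Since $\Gamma_t\ge c_0$ and $S$ is arbitrary, we conclude that
\begin{equation}\label{eq:sat}
\int_{\mathcal I}\ep\,\bigl|(q\rho_t)^{p/2}-R(\si_t,M_t)^p\bigr|\,dt=o(1),\qquad
\frac1N\int_{\mathcal I}\rho_t^{p/2-1}|Q_t-Q_t^*|^2\,dt=o(1).
\end{equation}

By \eqref{eq:traces}, $|Q_t^*|^2/N=2\ep\gamma\rho_t+o_N(1)$, where $\gamma=pz^2/[1-p(p-1)z^2]$. The equation $A_n(q)=0$ gives $pz^2=(1-q)/[1+(n-1)q]$. So $\gamma$ is the rate in \eqref{eq:gamma}.

It\^o's formula gives
\[
\rho_t^{p/2}=\rho_0^{p/2}-\frac p{2N}\int_t^0\rho_s^{p/2-1}|Q_s|^2\,ds+o_N(1).
\]
We have $|Q_s^*|^2/N\le2\ep p/c_0^2$. So the second part of \eqref{eq:sat} and the Cauchy--Schwarz inequality allow us to replace $Q$ by $Q^*$. Uniformly in $t\in\mathcal I$, we obtain
\[
\rho_t^{p/2}=q^{p/2}-p\gamma\ep\int_t^0\rho_s^{p/2}\,ds+o(1).
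\]
By Gronwall's lemma, $\rho_t^{p/2}=q^{p/2}e^{p\gamma\ep t}+o(1)$. The first part of \eqref{eq:sat} then shows that $R(\si_t,M_t)^p$ converges to $q^pe^{p\gamma\ep t}$. Taking moduli and $p$-th roots completes the proof of the theorem. \qed

\section{Summary}

We have found the steady state for $T_J\ge T$ when the separation of time scales is large but independent of $N$. Let us compare it with the adiabatic theory of \cite{ans}, for $0<n\le1$.

For $T<T_{\rm st}$ the plateau is $\qrs$, and $h_*=\beta[1+(n-1)\qrs^p]$. Stationarity of $|J|^2$ shows that the mean total energy per spin is $-h_*/2$ plus the equipartition constant. These are the RS values of \cite{ans}. They need no separation of time scales which grows with $N$, and they hold up to the limit of linear stability. For the slow regime, \cite{ans} derived for $n>1$ an equation equivalent to
\[
(1-q)\bigl[q^{p-2}-e^{-s}\mathcal C(s)^{p-2}\bigr]\mathcal C(s)=-n\int_0^se^{-v}\,\mathcal C(v)^{p-1}\mathcal C'(s-v)\,dv .
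\]
Substitution shows that the exponential \eqref{eq:gamma} solves it.

For $p>2$ and $n<1$ the two theories disagree just below $T_d$. The quenched and annealed free energies have the same limit whenever $\beta^2x^p+x+\ln(1-x)\le0$ on $[0,1)$ \cite{tal,chen}. This holds down to a temperature $T_K<T_d$. Normalize $Z$ with the uniform probability measure. By Jensen's inequality, $(nN)^{-1}\ln\E Z^n$ then tends to $\beta^2/2$ for $T>T_K$, where the mean is over Gaussian couplings. By convexity in $\beta$, the adiabatic mean of $H_J/N$ tends to $\beta$. Our theorem instead gives $h_*<\beta$ for all $T<T_d$.

The 1RSB solution of \cite{ans} is not realized either. Its overlap $q_1$ exceeds $\qth$ and satisfies $A_m(q_1)=0$ with $m>n$. Hence $A_n(q_1)>0$, and $q_1>q_*$ by \eqref{eq:mono}.

The fraction in \eqref{eq:xth} is the fluctuation-dissipation ratio of the aging solution of \cite{ck93}. So the glass is marginal when $T_J$ exceeds the effective temperature of the threshold states, and it is replica symmetric when $T_J$ is lower. This proves, in the present model, a dichotomy of the kind anticipated in \cite{monasson,ck99}.

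Several questions remain open. For $n>1$ and $T\le T_{1,\rm rs}$ we have not identified the plateau, although \eqref{eq:sand} bounds it below $T_d$. We have not computed the entropies. Statement (iii) concerns the modulus of the overlap, and it omits the line $\qrs=\qth$.

\appendix
\section*{Appendix A}

Here we prove (F1)--(F4). Let $G$ be a standard Gaussian symmetric tensor. The norm $\|G\|$ is at most twice the corresponding maximum over a net of $e^{KN}$ tuples. Hence $\mathbb P(\|G\|>x)\le2e^{KN-Nx^2/8}$. Solving \eqref{eq:coup} gives
\begin{equation}\tag{A.1}\label{eq:solve}
J_t=e^{-\ep t}J_0+\sqrt{1-e^{-2\ep t}}\;G_t+n\beta\int_0^t\ep e^{-\ep(t-s)}\phi(\si_s)\,ds,
\end{equation}
where each $G_t$ is standard Gaussian. Sending the initial time to $-\infty$, we get in the steady state
\begin{equation}\tag{A.2}\label{eq:split}
J=G+V,\qquad|V|\le n\beta\sqrt N .
\end{equation}
Since $\|V\|\le|V|/\sqrt N$, this proves (F1).

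Next, drive two solutions by the same noises, and put $\Delta_t=|\si_t-\si_t'|^2+|J_t-J'_t|^2$. We have
\begin{gather*}
|b(\si,J)-b(\si',J')|\le K(1+\|J\|)|\si-\si'|+K|J-J'|,\\
|\phi(\si)-\phi(\si')|\le p|\si-\si'|,\qquad|\Pi_\si-\Pi_{\si'}|^2\le4|\si-\si'|^2/N .
\end{gather*}
By It\^o's formula, $\Delta_t\exp[-K\int_0^t(1+\|J_s\|)\,ds]$ is a supermartingale. For fixed initial points, the Cauchy--Schwarz inequality then gives
\begin{equation}\tag{A.3}\label{eq:lip}
\E\Delta_t^{1/2}\le\Delta_0^{1/2}\Bigl(\E\exp\Bigl[K\int_0^t(1+\|J_s\|)\,ds\Bigr]\Bigr)^{1/2}\le\Lambda(J_0)\,\Delta_0^{1/2}.
\end{equation}
The last step uses Jensen's inequality in $s$ and the bound $\|J_s\|\le\|J_0\|+\|G_s\|+n\beta$ from \eqref{eq:solve}. This proves (F2).

For (F3), note that $|b(\si,J_t)-b(\si,J_0)|\le K\sqrt N\,\|J_t-J_0\|$. By \eqref{eq:solve}, the mean of $\|J_t-J_0\|^2$ is at most $K\ep(1+\|J_0\|)^2$. It\^o's formula and Gronwall's lemma give the claim.

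For (F4), apply \eqref{eq:lip} with $\ep=0$. The conditional mean of $F$ given $\mathcal F_t$ is a smooth function of $\si_t$ and of the arguments already observed. By \eqref{eq:lip}, its gradient in $\si_t$ is $O(N^{-1/2})$, and so is the gradient of $g_F$. This conditional mean is therefore a continuous martingale with quadratic variation $O(1/N)$. The exponential martingale inequality gives the stated bound.

\section*{Appendix B}

Let $\psi$ be a Lipschitz function, and let $\varrho$ be the semicircle law of variance $p(p-1)$. We show that under $\pi$, in every $L^r$ with $r<\infty$,
\[
\sup_{x\in S_N}\Bigl|\frac1N\tr\psi(\nabla^2H_J(x))-\int\psi\,d\varrho\Bigr|\to0 .
\]
Each of the three limits in \eqref{eq:traces} is a special case. The net argument is the one used for Gaussian couplings in \cite{subag}.

We have $|\nabla^2H_J(x)|\le p(p-1)|J|/\sqrt N$. By the Hoffman--Wielandt inequality, the normalized trace is a $K/N$-Lipschitz function of $J$. By \eqref{eq:split}, replacing $J$ by $G$ changes it by $O(N^{-1/2})$.

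For fixed $x$, the restriction of $\nabla^2H_G(x)$ to $x^\perp$ is a GOE matrix with off-diagonal variance $p(p-1)/N$. By Wigner's theorem and interlacing, the mean of the normalized trace converges to $\int\psi\,d\varrho$. By Gaussian concentration, a deviation $\eta$ from the mean has probability at most $2e^{-c\eta^2N^2}$.

This bound survives a union over an $\eta\sqrt N$-net of $S_N$, which has $e^{O(N)}$ points. Between a point and its nearest net point, the Hessian changes by at most $K\eta\|G\|$ in operator norm. So the supremum tends to zero in probability. It is bounded by $K(1+\|J\|)$, and (F1) gives convergence in $L^r$.

\end{document}
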